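# A Short Proof that Unions of μ-Perceptrons with Binary Weights Are Learnable under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Golea, Marchand and Hancock showed that an OR of perceptrons with ±1 weights, arbitrary thresholds and disjoint sets of inputs can be PAC learned in polynomial time from uniformly distributed examples. We give a short and complete proof. The learner works with the negative examples alone. On these, variables of different perceptrons are independent, while an elementary identity gives the covariance of two variables of the same perceptron. No binomial coefficient appears, and the only outside result used is Hoeffding's inequality. As in the original theorem, the connectivity is not known in advance and the hypothesis is a network of the same kind as the target.

## 1 Introduction

In a μ-perceptron network, each input feeds at most one hidden unit. A learner must find out which inputs go together, as well as the weights and the thresholds. The main theorem of Golea, Marchand and Hancock (1992, Theorem 2) says that such networks are PAC learnable when the weights are ±1, the output unit is an OR, and the examples are uniform.

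Their proof obtains the weights from influences, which it bounds through Bahadur's estimate of the binomial tail. It obtains the connectivity from a gap between two ratios of conditional probabilities, involving three variables in all. This gap, their Lemma 5, is the hard step, and its proof is deferred because of its length. A last stage searches for approximate thresholds. Later papers treat larger classes. The journal version (Golea et al. 1996) covers decision lists. Marchand and Hadjifaradji (1995) cover networks of constant depth under product distributions, with a test based on the strong unimodality of sums of independent variables.¹

In this paper we prove the theorem on unions by conditioning on the output being 0. This turns the OR into a Cartesian product, so the analysis concerns one perceptron at a time. There, a single observation suffices: given the other inputs, an input is either forced or a fair bit. It yields both the connectivity and the exact threshold, without tail estimates, unimodality, or ratios of estimated quantities. With high probability every perceptron that the learner builds is a perceptron of the target, so the error analysis is one union bound.

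Several of the ideas have precedents. The plan of using a one-variable statistic for the signs and a two-variable statistic for the connectivity is that of Golea et al. (1992), and goes back to the learning of μDNF (Kearns et al. 1987). For a Gaussian restricted to a halfspace, Lee et al. (2024) find the direction from moments and then take the tightest threshold consistent with the sample. Liu et al. (2026) also apply moments to a Gaussian restricted to two orthogonal halfspaces. Our use of a test function that vanishes on the boundary is a discrete instance of Stein's method for truncated distributions (see Vári-Kakas and Wiedmer 2026). None of these results is needed below.

¹ Our account of these two later papers rests on their announced results and methods. We have not been able to compare their proofs with ours line by line, and we do not reprove their extensions.

## 2 Definitions

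A *binary perceptron* $g$ on $\{0,1\}^n$ is given by a set $B\subseteq\{1,\dots,n\}$, weights $w_i=\pm1$ for $i\in B$, and a threshold $\theta$, which may be taken to be an integer:

$$g(x)=1 \iff \sum_{i\in B}w_ix_i\ge\theta .$$

A *union of μ-binary perceptrons* is an OR of binary perceptrons whose sets $B$ are pairwise disjoint. Some variables may be unused, and the constants 0 and 1 belong to the class.

We write $P$ for the uniform distribution on $\{0,1\}^n$. A PAC learner (Valiant 1984) receives $0<\epsilon,\delta<1$ and independent examples $(x,f(x))$ with $x$ drawn from $P$. With probability greater than $1-\delta$, it must return a hypothesis $h$ with $P(h\ne f)\le\epsilon$.

Let $f\not\equiv1$ be a union of μ-binary perceptrons, and discard those that are identically 0. For each remaining perceptron $g$, put

$$y_i=\begin{cases}x_i&\text{if }w_i=1\\ 1-x_i&\text{if }w_i=-1,\end{cases}\qquad S=\sum_{i\in B}y_i,\qquad m=|B| .$$

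Then $g=0$ exactly when $S\le t$, for an integer $t$ with $0\le t<m$. If $t=0$, then $g$ is the OR of the $y_i$, and we split it into $m$ perceptrons of one variable each. We may therefore assume that

$$t\ge1\quad\text{whenever}\quad m\ge2. \tag{1}$$

"The perceptrons of $f$" always refers to this representation.

Let $Q=P(\,\cdot\mid f=0)$ be the distribution of a negative example. **The symbols $E$ and $\mathrm{Cov}$ always refer to $Q$.** The learner estimates the *biases* and the *covariances*

$$b_i=E[1-2x_i],\qquad C_{ij}=E[x_ix_j]-E[x_i]\,E[x_j].$$

Their values on a sample are denoted $\hat b_i$ and $\hat C_{ij}$.

We use the inequality of Hoeffding (1963) in the following form. In $k$ independent trials, the frequency of an event exceeds its probability by more than $u>0$ with probability at most $e^{-2ku^2}$. The same bound holds for falling short by more than $u$.

## 3 Learning Binary Networks from Their Negative Examples

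The set $\{f=0\}$ is a Cartesian product, with a factor $\{S\le t\}$ for each perceptron and a factor $\{0,1\}$ for each unused variable. Under $Q$ the factors are independent and each is uniformly distributed. Hence

$$\begin{aligned} b_i&=0 &&\text{if $x_i$ is unused,}\\ C_{ij}&=0 &&\text{if $i\neq j$ and no perceptron contains both $x_i$ and $x_j$.}\end{aligned}\tag{2}$$

It remains to see what happens inside a perceptron.

### 3.1 A Single Binary Perceptron

Fix a perceptron $g$ of $f$. Under $Q$, the vector $(y_i)_{i\in B}$ is uniform on $\{S\le t\}$, a set invariant under permutations of the coordinates. So the numbers

$$b=E[1-2y_i],\qquad c=\mathrm{Cov}(y_i,y_j)\quad(i\ne j)$$

do not depend on the choice of indices in $B$, and

$$b_i=w_ib,\qquad C_{ij}=w_iw_jc,\qquad E[S]=\frac m2(1-b).$$

The first lemma says that the biases have the signs of the weights, and that a perceptron of small bias rarely fires.

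**Lemma 1** $\;P(g=1)\le mb/2$. *In particular, $b>0$.*

**Proof:** Under $P$, the mean of $S$ is $m/2$. Its mean given $g=0$ is $E[S]\le t$. When $g=1$, we have $S\ge t+1\ge E[S]+1$. Averaging the two cases gives $m/2\ge E[S]+P(g=1)$, which is the claim. □

The second lemma says that a perceptron of appreciable bias reveals both its threshold and its variables.

**Lemma 2** $\;Q(S=t)\ge b$. *If $m\ge2$, then also $|c|\ge b/(2m^2)$.*

**Proof:** Fix $i\in B$, and let

$$Z=t-\sum_{j\in B\setminus\{i\}}y_j$$

be the room that the other variables leave for $y_i$. Under $Q$ this is a nonnegative integer. Condition on the other variables. If $Z=0$, then $y_i$ is forced to be 0. If $Z\ge1$, then $y_i$ is a fair bit. Thus

$$E[\,1-2y_i\mid Z\,]=\begin{cases}1&\text{if }Z=0\\0&\text{if }Z\ge1.\end{cases}\tag{3}$$

Averaging (3) gives $b=Q(Z=0)\le Q(S=t)$.

Multiplying (3) by $Z$ before averaging gives $E[(1-2y_i)Z]=0$. By bilinearity of the covariance,

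$$2(m-1)\,c=\mathrm{Cov}(1-2y_i,\,Z)=-b\,E[Z].$$

Finally, by symmetry, $E[S]\le t$ and (1),

$$E[Z]=t-\frac{m-1}{m}E[S]\ \ge\ \frac tm\ \ge\ \frac1m .$$

Hence $|c|\ge b/(2m^2)$. □

### 3.2 Unions of μ-Binary Perceptrons

The learner builds a perceptron around each variable of noticeable bias and returns the OR of these perceptrons (fig. 1).

---

**Algorithm LEARN-FROM-NEGATIVES**$(n,\epsilon,\delta)$

**Parameters:** $\;\eta=\dfrac{\epsilon}{32n^3},\quad N=\left\lceil\dfrac1{\eta^2}\ln\dfrac{5n^2}{\delta}\right\rceil,\quad M=\left\lceil\dfrac{2N}{\epsilon}\right\rceil$.

**Output:** a union of μ-binary perceptrons $h$.

**Description:**

1. Draw $M$ examples. If fewer than $N$ are negative, return the constant 1.
2. Let $T$ be the list of the first $N$ negative examples. Compute all $\hat b_i$ and $\hat C_{ij}$ on $T$.
3. For each $i$ with $|\hat b_i|>\epsilon/n$, build the perceptron with
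   - (a) variables $B_i=\{i\}\cup\{j:|\hat C_{ij}|>4\eta\}$;
   - (b) weights $\hat w_j=1$ if $\hat b_j\ge0$, and $\hat w_j=-1$ otherwise;
   - (c) threshold $1+\max_{x\in T}\sum_{j\in B_i}\hat w_jx_j$.
4. Remove duplicates. Return the OR of the perceptrons if their sets of variables are disjoint, and the constant 0 otherwise.

*Figure 1: The learning algorithm. An empty OR is the constant 0.*

---

**Theorem 1** *Under the uniform distribution, LEARN-FROM-NEGATIVES PAC learns unions of μ-binary perceptrons, with hypotheses from the same class. Its sample size and running time are polynomial in $n$, $1/\epsilon$ and $\ln(1/\delta)$.*

*If $P(f=0)>\epsilon$, then with probability greater than $1-\delta$ the hypothesis consists of perceptrons of $f$, with their exact variables, weights and thresholds, and it includes every perceptron $g$ of $f$ with $P(g=1)>|B|\,\epsilon/n$.*

**Proof:** The algorithm uses $M$ examples and $O(n^2M)$ arithmetic operations, and its output always lies in the class. If $f\equiv1$ it returns $f$, so assume $f\not\equiv1$.

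*The sample.* Call a run *bad* in either of two cases.

- It stops at step 1 although $P(f=0)>\epsilon$. Since $N/M\le\epsilon/2$, this has probability at most $e^{-M\epsilon^2/2}\le e^{-N\epsilon}$.
- It reaches step 2, and one of the events $\{x_ix_j=1\}$ (for $i\le j$) or $\{S=t\}$ (one for each perceptron) has a frequency in $T$ that differs from its $Q$-probability by more than $\eta$. There are at most $2n^2$ such events. Given the labels, the members of $T$ are independent with distribution $Q$. So this case has probability at most $4n^2e^{-2N\eta^2}$.

The total is less than $5n^2e^{-N\eta^2}\le\delta$. Consider a run that is not bad. If it stops at step 1, its error is $P(f=0)\le\epsilon$. Otherwise, for all $i$ and $j$,

$$|\hat b_i-b_i|\le2\eta,\qquad|\hat C_{ij}-C_{ij}|\le3\eta .$$

*Every perceptron built is a perceptron of $f$.* Suppose that $|\hat b_i|>\epsilon/n$. Then $|b_i|>\epsilon/(2n)$. By (2), $x_i$ belongs to a perceptron $g$ of $f$, and this perceptron has $b>\epsilon/(2n)>2\eta$.

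- (a) For $j\in B\setminus\{i\}$, Lemma 2 gives $|C_{ij}|\ge\epsilon/(4n^3)=8\eta$. For $j\notin B$, (2) gives $C_{ij}=0$. Hence $B_i=B$.
- (b) For $j\in B$, we have $b_j=w_jb$ with $b>2\eta$. Hence $\hat w_j=w_j$.
- (c) By Lemma 2, $Q(S=t)>\eta$. So some member of $T$ has $S=t$, while all have $S\le t$. Hence the maximum in step 3(c) is $\theta-1$.

The perceptron built from $i$ is therefore $g$. In particular, step 4 returns an OR of perceptrons of $f$.

*The omitted perceptrons rarely fire.* If $g$ is omitted, its variables have $|\hat b_i|\le\epsilon/n$, so $b\le\epsilon/n+2\eta\le2\epsilon/n$. Lemma 1 gives $P(g=1)\le|B|\,\epsilon/n$. Since the sets $B$ are disjoint,

$$P(h\ne f)\le\sum_{g\text{ omitted}}P(g=1)\le\epsilon .\qquad\square$$

The result on single perceptrons (Golea et al. 1992, Theorem 1) is a special case. Convention (1) either leaves such a target whole or splits it into literals. On a run that is not bad, $h$ is then the target, a constant, or an OR of literals, and each of these is a single binary perceptron.

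**Remark.** The sample size above is $O(n^6\epsilon^{-3}\ln(2n/\delta))$, and one more observation lowers it. In Lemma 2 we also have $E[Z]\ge Q(Z\ge1)=1-b$. Use this bound when $b\le1/2$, and $E[Z]\ge1/m$ otherwise. For $b>\epsilon/(2n)$ this gives $bE[Z]\ge\epsilon/(4n)$, and so $|c|\ge\epsilon/(8n^2)$. The same proof then works with $\eta=\epsilon/(64n^2)$, that is, with $O(n^4\epsilon^{-3}\ln(2n/\delta))$ examples.

## 4 Conclusion and Open Problems

Under the uniform distribution, the learnability of unions of μ-binary perceptrons rests on two facts about negative examples: different perceptrons are independent, and within a perceptron each variable is either forced or fair, given the others. One comparison of means shows that the perceptrons missed by the learner may be ignored.

The OR at the output supplies the independence. The binary weights and the uniform distribution supply the symmetry within a perceptron. We leave open whether an equally short argument covers general product distributions or the deeper networks studied by Marchand and Hadjifaradji (1995). We have also not determined the best sample size attainable in polynomial time.
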